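\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\br}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\st}{\textrm{s.t.}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Determinantal Rounding Method for Sparse Spectral Clustering with Application to Dimension-Free Higher-Order Cheeger Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse spectral clustering (SSC) penalizes the $\ell_1$ norm of the projection $P=UU^\top$, in the hope that a sparse projection is easier to turn into clusters. This paper proves that it is, and determines the order of the gain. We round any rank-$k$ projection $P$ to exactly $k$ nonnegative unit vectors with disjoint supports. The expected Laplacian objective grows by a factor $O(\log 2\kappa)$, where $\kappa$ is the spectral norm of the entrywise absolute value of $P$. This number is at most $\sqrt k$ and at most the largest $\ell_1$ norm of a row. If a small fraction of the clusters may be dropped, a normalized entrywise $\ell_1$ norm can replace $\kappa$. No eigengap or data model is assumed, and both bounds are sharp. They give higher-order Cheeger inequalities in which sparsity takes the place of $k$ in the factor $\sqrt{\log k}$. The bounds fail for the convex relaxation of SSC. We also construct graphs on which nonconvex SSC recovers planted clusters, while the solutions of spectral clustering and of the convex relaxation have vanishing overlap with them for every value of the penalty parameter.
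\end{abstract}

\section{Introduction}

Spectral clustering (SC) \citep{shi2000,ng2002} is a standard way to divide $n$ data points into $k$ groups. It first embeds the points in $\br^k$ by means of eigenvectors, and then rounds the embedding to clusters. The first step solves a relaxation of a graph partitioning problem. The quality of the final answer therefore depends on how much is lost in the second step.

Let $S=(s_{xy})$ be a symmetric nonnegative affinity matrix with positive degrees $d_x=\sum_y s_{xy}$. Put $D=\operatorname{Diag}(d_1,\ldots,d_n)$ and $L=I-D^{-1/2}SD^{-1/2}$. Sparse spectral clustering (SSC) \citep{lu2016,lu2018} computes the embedding from
\begin{equation}\label{SSC}
\min_{U\in\br^{n\times k}}\ F(U)\equiv\inp{UU^\top}{L}+\lambda\|UU^\top\|_1,\quad\st\quad U^\top U=I_k,
\end{equation}
where $\|\cdot\|_1$ sums the absolute values of the entries. SC is the case $\lambda=0$. The multiple-kernel version of \citet{park2018} uses a learned convex combination of Laplacians in place of $L$. Problem \eqref{SSC} is often replaced by its convex relaxation
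\begin{equation}\label{convex}
\min_X\ \inp{X}{L}+\lambda\|X\|_1,\quad\st\quad 0\preceq X\preceq I,\quad\Tr(X)=k.
\end{equation}
\citet{wang2020} designed a manifold proximal linear method (ManPL) for \eqref{SSC} itself and proved that its limit points are stationary. In their experiments it usually found better clusters than the convex approach, which they attribute to solving the original model. This leaves two questions. Does sparsity of $UU^\top$ provably lead to better clusters? Does the nonconvex model have an advantage that the relaxation loses? We answer both affirmatively.

Call $H\in\br^{n\times m}$ a \emph{cluster matrix} if $H\ge0$ entrywise and $H^\top H=I_m$. Its columns then have disjoint supports. Its \emph{cost} is $\inp{HH^\top}{L}$. The least cost with $k$ columns, denoted $\OPT_k$, is the optimal Dirichlet partition energy of \citet{osting2014}. A column proportional to $D^{1/2}\mathbf 1_B$ contributes the conductance $\phi(B)=\cut(B)/\vol(B)$, so the normalized cut of a partition is the cost of a cluster matrix.

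For $P=UU^\top$, let $|P|$ be its entrywise absolute value. We measure sparsity by
\begin{equation}\label{kappa}
\kappa(P)=\big\|\,|P|\,\big\|_2,\qquad
\bar\kappa(P)=\frac1k\sum_{x,y}|P_{xy}|\sqrt{P_{xx}P_{yy}}.
\end{equation}
The second quantity is a Rayleigh quotient of $|P|$. With the coherence $\mu=(n/k)\max_xP_{xx}$, we have
\begin{equation}\label{kappa-bounds}
1\le\bar\kappa\le\kappa\le\min\Big\{\sqrt k,\ \max_x\sum_y|P_{xy}|\Big\},\qquad
\bar\kappa\le\mu\,\frac{\|P\|_1}{n}.
\end{equation}
If $P$ has constant diagonal, then $\bar\kappa=\|P\|_1/n$, which is the SSC penalty up to scaling.

{\bf Our contributions} are as follows.
\begin{enumerate}
\item[(i)] We round any feasible $U$ to a cluster matrix with exactly $k$ columns, losing a factor $O(\log2\kappa)$. For $(1-\delta)k$ columns the loss is $O(\log(2\bar\kappa/\delta))$ (Theorem \ref{thm:main}).
\item[(ii)] We deduce higher-order Cheeger inequalities with $\sqrt{\log2\kappa}$ in place of $\sqrt{\log k}$. They hold for the $k$-way normalized cut of every graph, and for the worst of $k$ clusters when the embedding has rows of comparable length (Section \ref{sec:cheeger}).
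\item[(iii)] We show that both logarithms are necessary, and that no such bounds hold for the feasible points of \eqref{convex} (Theorem \ref{thm:sharp}).
\item[(iv)] We separate SSC from SC and from \eqref{convex} on graphs with planted clusters (Theorem \ref{thm:planted}).
\end{enumerate}

{\bf Notation.} The feasible set of \eqref{SSC} is the Stiefel manifold $\M$. The eigenvalues of $L$ are $\lambda_1\le\cdots\le\lambda_n$. We write $s(A,B)=\sum_{x\in A,y\in B}s_{xy}$, $\cut(B)=s(B,B^c)$ and $\vol(B)=\sum_{x\in B}d_x$. Loops are allowed. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute, logarithms are natural, and $\|\cdot\|$ is a Euclidean or $L^2$ norm.

\section{A Determinantal Rounding Method for SSC}\label{sec:rounding}

The loss in rounding a spectral embedding is the subject of higher-order Cheeger inequalities. \citet{lee2014} found $k$ disjoint sets of conductance $O(k^2\sqrt{\lambda_k})$. They and \citet{louis2012} also found $\Omega(k)$ disjoint sets of conductance $O(\sqrt{\lambda_k\log k})$. Recently \citet{li2026} obtained the latter bound for exactly $k$ sets, improving a bound in \citet{lau2026}. Li reports that Lau obtained it independently. The factor $\sqrt{\log k}$ is optimal as a function of $k$. It can be avoided, at the price of fewer sets, on planar graphs or under an eigengap assumption \citep{lee2014}. A large eigengap also yields guarantees for $k$-means rounding \citep{peng2017}. None of these results improves when $P$ is sparse, so they do not explain the penalty in \eqref{SSC}.

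Our method draws $k$ seed points from the determinantal point process with kernel $P$ \citep{hough2006}. It then makes noisy observations of the seeds, just enough to confine them to disjoint regions. The $i$-th cluster is the square root of the conditional distribution of the $i$-th seed. The increase in cost is governed by the sensitivity of the observations to the seeds. Sparsity makes it cheap to separate a seed from almost all the others at once. The few remaining pairs are separated individually, and determinantal repulsion pays for the close ones.

Several ingredients are borrowed. The distance between normalized rows is from \citet{lee2014}, and Gaussian projections are used there and in \citet{louis2012}. Our random threshold is a smoothed form of the correlated sampling of \citet{kleinberg2002}. The cost computation is modeled on the IMS localization formula \citep{simon1983}. \citet{damle2019} also build clusters from $k$ well-separated rows of $U$, which they choose by pivoted QR.

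Let $u_x\in\br^k$ be the $x$-th row of $U$, and put $r_x=\|u_x\|=\sqrt{P_{xx}}$ and $V=\{x:r_x>0\}$. For $x,y,z\in V$ and $B\subseteq V$, define
\[
\theta_x=\frac{u_x}{r_x},\qquad\Delta(x,y)=\|\theta_x-\theta_y\|,\qquad
\xi_x(z)=\frac{|P_{xz}|}{r_x},\qquad\nu(B)=\sum_{x\in B}r_x^2.
\]
We use two kinds of observations.

{\bf Windows.} Fix $T\ge1$ and let $\Theta(v)=\min\{1,(v-1)_+\}$. Define $c$ by $\int_0^\infty\Theta(1/t)^2ct\,dt=1$, so that $2\le c\le8$. A \emph{window} is a point $\omega=(z,z',g,t)$ of $V^2\times\br^k\times(0,\infty)$. This space carries the product of counting measure, standard Gaussian measure and $ct\,dt$. Put
\[
b_x(z,z',g)=\xi_x(z)\,\xi_x(z')\,e^{\sqrt T\inp{g}{\theta_x}-T},\qquad\chi_x(\omega)=\Theta(b_x/t).
\]
Then $\chi_x^2$ is a probability density. The window is \emph{light} if $\nu(\{y:2b_y>t\})\le5$, and \emph{heavy} otherwise. Let $\beta_x(\omega)=\Theta(2b_x/t)$ on light windows and $\beta_x(\omega)=0$ on heavy ones.

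{\bf Separators.} A \emph{separator} is a point $(g,v)\in\br^k\times\br$, with the product of standard Gaussian and Lebesgue measure. For $\theta_x\ne\theta_y$ put
\[
\hat\sigma_{x,y}(g,v)=\big(\min\{\inp{g}{\theta_x}-v,\ v-\inp{g}{\theta_y}\}\big)_+,\qquad
\sigma_{x,y}=\hat\sigma_{x,y}/\|\hat\sigma_{x,y}\|.
\]
A separator drawn from the density $\sigma_{x,y}^2$ is a hyperplane that passes strictly between $\theta_x$ and $\theta_y$.

The method is stated in Algorithm \ref{alg}.

\begin{algorithm}[ht]
\caption{Determinantal rounding for SSC}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $U\in\M$ and a mode. In the \emph{exact mode}, $T=4\log(4\kappa)$. In the \emph{partial mode}, $\delta\in(0,1)$ is given and $T=4\log(18\bar\kappa/\delta)$.
\STATE Draw $Y=(y_1,\ldots,y_k)\in V^k$ with probability $\det(u_{y_1},\ldots,u_{y_k})^2/k!$.
\STATE Independently for each $i$, draw a window with density $\chi_{y_i}^2$. In the exact mode, repeat until the window is light. Let $\omega_i$ be the last window drawn.
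\STATE Independently for each $i<j$, with probability $\sin^2(\frac\pi2\beta_{y_j}(\omega_i))$ draw a separator $\eta_{ij}$ with density $\sigma_{y_i,y_j}^2$. Otherwise set $\eta_{ij}=\varnothing$.
\STATE Let $h_i(x)$ be the square root of the conditional probability that $y_i=x$, given the other seeds and everything drawn in Steps 2 and 3. Set $H=[h_1,\ldots,h_k]$.
\STATE In the partial mode, delete each column $i$ with $\omega_i$ heavy, and restart if more than $\delta k$ columns are deleted. Return $H$.
\end{algorithmic}
\end{algorithm}

Our main result is the following theorem, which is proved in the appendix.

\begin{theorem}\label{thm:main}
Let $U\in\M$ and $P=UU^\top$. Algorithm \ref{alg} almost surely returns a cluster matrix $H$. The following bounds hold for every positive semidefinite $L$ with nonpositive off-diagonal entries, and in particular for every normalized Laplacian.
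\begin{enumerate}
\item[(a)] In the exact mode, $H$ has exactly $k$ columns and
\[
\E\inp{HH^\top}{L}\lesssim\log\big(2\kappa(P)\big)\,\inp{P}{L}.
\]
\item[(b)] In the partial mode, $H$ has at least $(1-\delta)k$ columns and
\[
\E\inp{HH^\top}{L}\lesssim\log\big(2\bar\kappa(P)/\delta\big)\,\inp{P}{L}.
\]
\end{enumerate}
Given $T$, the expected running time is polynomial in $n$, if real arithmetic, elementary functions and draws from fixed one-dimensional distributions have unit cost.
\end{theorem}

The theorem does not assume that $U$ is optimal or stationary, so it applies to every iterate of ManPL. The algorithm never reads $L$. In the multiple-kernel model, one random $H$ therefore satisfies the bound for each kernel and for every choice of kernel weights.

A cluster matrix has $\kappa(HH^\top)=1$ and $\|HH^\top\|_1=\sum_i\|h_i\|_1^2\le n$. Combining these facts with Theorem \ref{thm:main} and \eqref{kappa-bounds} gives the following.

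\begin{corollary}\label{cor:ssc}
For every graph and every $k\le n$,
\[
\OPT_k\asymp\min_{U\in\M}\ \log\big(2\kappa(UU^\top)\big)\,\inp{UU^\top}{L}.
\]
Moreover, let $\lambda>0$ satisfy $\lambda n\ge\OPT_k$, and suppose that $F(U)\le2\lambda n$, as holds for every global minimizer of \eqref{SSC}. Then the partial mode returns at least $(1-\delta)k$ columns with expected cost $O(\lambda n\log(2\mu/\delta))$.
\end{corollary}

Thus for $\lambda n\asymp\OPT_k$, an SSC solution of bounded coherence yields $0.99k$ clusters of cost $O(\OPT_k)$, uniformly in $k$. Some normalization such as $\mu$ is needed, because padding $U$ with zero rows makes $\|P\|_1/n$ arbitrarily small.

\section{Dimension-Free Higher-Order Cheeger Inequalities}\label{sec:cheeger}

In this section we pass from cluster matrices to sets. Sweeping each column of $H$ gives the following bounds.

\begin{corollary}\label{cor:cheeger}
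Let $U\in\M$, $P=UU^\top$ and $\Lambda=\inp{P}{L}/k$.
\begin{enumerate}
\item[(a)] There are $k$ disjoint nonempty sets with $\frac1k\sum_i\phi(B_i)^2\lesssim\Lambda\log2\kappa$. There is also a partition of all the points into exactly $k$ nonempty sets with
\[
\frac1k\sum_{i=1}^k\phi(B_i)\lesssim\sqrt{\Lambda\log2\kappa}.
\]
\item[(b)] For $\delta\in(0,1)$, there are at least $(1-\delta)k$ disjoint nonempty sets, each of conductance $O\big(\sqrt{\delta^{-1}\Lambda\log(2\bar\kappa/\delta)}\big)$.
\end{enumerate}
\end{corollary}

For the SC solution, $\Lambda=(\lambda_1+\cdots+\lambda_k)/k\le\lambda_k$ and $\kappa\le\sqrt k$. Up to a constant, part (a) is therefore never weaker than the normalized cut bound that follows from \citet{li2026}. It is stronger by a factor of order $\sqrt{\log k}$ when $\kappa$ is bounded.

Li's theorem also controls the worst of the $k$ sets, which part (a) does not. We obtain this stronger conclusion when the rows of $D^{-1/2}U$ have comparable lengths. The proof, given in the appendix, combines our windows with the cut improvement and local eigenvalue counting of \citet{lau2026} and \citet{li2026}.

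\begin{theorem}\label{thm:worst}
Let the columns of $U\in\M$ be eigenvectors for $\lambda_1,\ldots,\lambda_k$. Suppose that the numbers $P_{xx}/d_x$ are positive and within a factor $R$ of each other. Then there are $k$ disjoint nonempty sets with
\[
\max_i\phi(B_i)\lesssim\sqrt{R\,\lambda_k\log2\kappa}.
\]
In particular, on a vertex-transitive graph with $\lambda_k<\lambda_{k+1}$, the bound is $O\big(\sqrt{\lambda_k\log(2\|P\|_1/n)}\big)$.
\end{theorem}

\section{Comparison with SC and the Convex Relaxation}\label{sec:compare}

In this section we compare the three models on explicit graphs. The proofs are in the appendix. On functions on the cube $\{\pm1\}^p$, let $N$ be the operator that multiplies each Walsh character by its degree.

\subsection{Noisy Hypercubes}

Noisy hypercubes are the standard extremal examples for higher-order Cheeger inequalities \citep{lee2014}. They also determine the limits of Theorem \ref{thm:main}.

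\begin{theorem}\label{thm:sharp}
Let $m\ge64$ be a power of two.
\begin{enumerate}
\item[(a)] For every multiple $k$ of $m$, there is a vertex-transitive graph with $\lambda_k\le2/\log m$ whose SC solution has $\kappa\le\sqrt m$, and on which every cluster matrix with at least $k/2$ columns costs at least $k/8$.
\item[(b)] For $k=m^2$ and $\delta=1/(2m)$, there are a graph and a rank-$k$ projection $P$ with $\bar\kappa\le2$ and $\inp PL>0$ such that every cluster matrix with at least $(1-\delta)k$ columns has cost $\gtrsim\log(1/\delta)\inp PL$.
\item[(c)] For $k=m$, there are a graph and a feasible point $X$ of \eqref{convex} with constant diagonal, $\kappa(X)\le1$ and $\inp XL\le2k/\log k$, such that every cluster matrix with at least $k/2$ columns costs at least $k/8$.
\end{enumerate}
\end{theorem}

By (a), the dependence on $\kappa$ and $\bar\kappa$ in Sections \ref{sec:rounding} and \ref{sec:cheeger} is optimal. By (b), so is the dependence on $\delta$ in Theorem \ref{thm:main}, and $\bar\kappa$ cannot replace $\kappa$ in the exact mode. By (c), a feasible point of the relaxation can be as sparse as a true clustering and still lose the full factor $\log k$. A logarithmic loss also appears in the rounding of the related semidefinite relaxation of the spectral profile \citep{raghavendra2010}.

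\subsection{Planted Clusters}

Let $k\ge2$ and $p\ge16k^4$. Each of the $n=k2^p$ data points consists of a label in $[k]$ and a vector of nuisance features in $\{\pm1\}^p$. With $J_k$ the all-ones matrix, let
\begin{equation}\label{planted}
L=\frac1pL_0,\qquad L_0=\frac32\Big(I_k-\frac{J_k}k\Big)\otimes I+I_k\otimes N.
\end{equation}
The matrix $S=I-L$ is nonnegative with unit row sums, so $L$ is its normalized Laplacian. Let $U^*$ consist of the normalized indicators of the labels, and let $P^*=U^*U^{*\top}$. The planted clustering costs $3(k-1)/(2p)$. This is at most $\frac32\OPT_k$, since $\OPT_k\ge\lambda_1+\cdots+\lambda_k=(k-1)/p$. Write $\bar\lambda=\lambda np$.

\begin{theorem}\label{thm:planted}
The following statements hold for the graph \eqref{planted}.
\begin{enumerate}
\item[(a)] Let $\bar\lambda=k^{3/4}$. Every $U\in\M$ with $F(U)\le F(U^*)$, including every global minimizer of \eqref{SSC}, satisfies
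\[
\inp{UU^\top}{P^*}\ge k-50k^{3/4}.
\]
An optimal $k$-means clustering of its rows mislabels a fraction $O(k^{-1/4})$ of the points.
\item[(b)] For every $\lambda\ge0$, every solution $X$ of \eqref{convex} satisfies $\inp{X}{P^*}\le1$. If $\bar\lambda\le\sqrt p/3$, then every vector in the range of $X$ is independent of the label. This includes SC.
\item[(c)] Every cluster matrix with $k$ columns whose supports are independent of the label has cost at least $k\log k/(2p)$.
\end{enumerate}
\end{theorem}

Hence for $\bar\lambda\le\sqrt p/3$, any rule that assigns points according to their rows in the leading $k$ eigenvectors of $X$ is independent of the labels. It also misses $\OPT_k$ by a factor of order at least $\log k$.

\section{Conclusion}

The loss in rounding an orthonormal embedding to clusters is logarithmic in the sparsity measure $\kappa$ of $UU^\top$, and the familiar factor $\log k$ is its worst case. This justifies the SSC penalty without assumptions on the graph. The justification depends on $UU^\top$ being a projection, which supports solving the nonconvex model.

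We do not show that ManPL reaches a global minimizer of \eqref{SSC}, and the examples of Section \ref{sec:compare} have exponentially many points in the dimension of the cube. We also do not know whether the factor $R$ can be removed from Theorem \ref{thm:worst}.

\appendix

\section{Preliminaries}

For $f\in\br^n$, put $\|f\|_D^2=\sum_xd_xf(x)^2$ and $\En(f)=\frac12\sum_{x,y}s_{xy}(f(x)-f(y))^2$. Then $h^\top Lh=\En(D^{-1/2}h)$. For nonzero vectors in a Hilbert space, the triangle inequality gives
\begin{equation}\label{normalize}
\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|\le\frac{2\|a-b\|}{\max\{\|a\|,\|b\|\}}.
\end{equation}

\begin{lemma}[{\citealp[Lemma 2.2 and its proof]{lee2014}}]\label{lem:sweep}
For every $f\in\br^n$,
\[
\int_0^\infty\vol(\{f^2>a\})\,da=\|f\|_D^2,\qquad
\int_0^\infty\cut(\{f^2>a\})\,da\le\sqrt{2\En(f)}\,\|f\|_D.
\]
Consequently, the support of a unit vector $h$ contains a nonempty set $B$ with $\phi(B)^2\le2h^\top Lh$.
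\end{lemma}

\begin{lemma}[{\citealp[Theorem 1.1]{lee2014}}; see also {\citealp[Theorem 1.1]{li2026}}]\label{lem:lgt}
For $1\le j\le n$, every weighted graph has $j$ disjoint nonempty sets of conductance $O(j^2\sqrt{\lambda_j})$.
\end{lemma}

\begin{lemma}[{\citealp[Chapter 9]{odonnell2014}}]\label{lem:hyper}
For the uniform probability measure on $\{\pm1\}^p$ and $0<\rho\le1$, one has $\|\rho^{N/2}f\|_{L^2}\le\|f\|_{L^{1+\rho}}$. If $f$ has degree at most two, then $\E f^4\le81(\E f^2)^2$.
\end{lemma}

Suppose that $f$ is supported on a fraction $a$ of the cube. Lemma \ref{lem:hyper} and H\"older's inequality give the first bound below, and differentiating it at $\rho=1$ gives the second:
\begin{equation}\label{smallset}
f^\top\rho^Nf\le a^{(1-\rho)/(1+\rho)}\|f\|^2,\qquad f^\top Nf\ge\tfrac12\log(1/a)\|f\|^2.
\end{equation}

Let $\psi(Y)=\det(u_{y_1},\ldots,u_{y_k})/\sqrt{k!}$. For a fixed index $i$, write $Y_{-i}$ for the other seeds, and $Y^x$ for the tuple obtained by setting $y_i=x$. The following facts about determinantal processes are standard.

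\begin{lemma}\label{lem:dpp}
The function $\psi^2$ is a probability distribution on $V^k$, and for $j\ne i$,
\begin{equation}\label{dpp}
\sum_{Y_{-i}}\psi(Y^x)\psi(Y^{x'})=\frac{P_{xx'}}k,\qquad
\Pr(y_i=x,\ y_j=y)\le\frac{r_x^2r_y^2\Delta(x,y)^2}{k(k-1)}.
\end{equation}
\end{lemma}

\begin{proof}
For $v_1,\ldots,v_m\in\br^k$,
\[
\sum_{y_{m+1},\ldots,y_k}\det(v_1,\ldots,v_m,u_{y_{m+1}},\ldots,u_{y_k})^2=(k-m)!\,\det\big(\inp{v_a}{v_b}\big)_{a,b\le m}.
\]
To see this, rotate the $v_a$ into the span of the first $m$ axes and apply the Cauchy--Binet formula to the last $k-m$ columns of $U$. The case $m=0$ gives total mass one. The case $m=1$, after polarization, gives the identity in \eqref{dpp}. The case $m=2$ gives the inequality, because $1-\inp{\theta_x}{\theta_y}^2\le\Delta(x,y)^2$.
\end{proof}

\section{Proofs}

\subsection{Analysis of Determinantal Rounding (Algorithm \ref{alg})}

The first lemma shows that windows depend smoothly on the seed and are usually light. It is the only place where sparsity is used.

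\begin{lemma}\label{lem:window}
Let $T\ge1$ and $x,x'\in V$.
\begin{enumerate}
\item[(i)] $\|\chi_x\|=1$, $\|\beta_x\|\le2$, and $\|\chi_x-\chi_{x'}\|^2+\|\beta_x-\beta_{x'}\|^2\lesssim T\Delta(x,x')^2$.
\item[(ii)] If $\omega$ is light, then $\chi_x(\omega)>0$ implies $\beta_x(\omega)=1$, and
$\sum_yr_y^2\chi_y(\omega)^2\le\sum_yr_y^2\beta_y(\omega)^2\le5$.
\item[(iii)] The probability $\epsilon_x=\int_{\mathrm{heavy}}\chi_x^2$ satisfies
\[
\epsilon_x\le8\kappa^2e^{-T/2},\qquad\sum_xr_x^2\epsilon_x\le9k\bar\kappa e^{-T/4}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The vector $\xi_x$ is the entrywise absolute value of $U\theta_x$. Hence $\|\xi_x\|=1$ and $\|\xi_x-\xi_y\|\le\Delta(x,y)$. Gaussian integration gives
\[
\inp{b_x}{b_y}=\inp{\xi_x}{\xi_y}^2e^{-T\Delta(x,y)^2/2}.
\]
Thus $\|b_x\|=1$ and $\|b_x-b_y\|^2\le(2+T)\Delta(x,y)^2$.

Consider the curve $a\mapsto\Theta(a/t)$ in $L^2(ct\,dt)$, for $a\ge0$. By scaling, its norm at $a$ equals $a$. Its derivative $t^{-1}\mathbf 1\{a/2<t<a\}$ has squared norm $c\log2\le6$, so the curve is $\sqrt6$-Lipschitz. Apply these facts with $a=b_x$ and $a=2b_x$, and integrate over $(z,z',g)$. Restricting to light windows can only decrease the norms. This proves (i).

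(ii) If $\chi_x(\omega)>0$, then $2b_x/t>2$, so $\beta_x(\omega)=1$. If $\beta_y(\omega)>0$, then $2b_y>t$. The bounds now follow from the definition of a light window.

(iii) Since $\sum_yr_y^2\inp{\theta_x}{\theta_y}^2=1$, the points with $\Delta(x,y)\le1$ have $\nu$-mass at most $4$. Every heavy window therefore satisfies
\[
\sum_{y:\,\Delta(x,y)>1}r_y^2\,\mathbf 1\{t<2b_y\}>1.
\]
Also, $\int\Theta(b_x/t)^2\mathbf 1\{t<2b_y\}\,ct\,dt\le\frac c2\min\{b_x,2b_y\}^2\le8b_xb_y$. Hence, for every $Z\subseteq V$,
\begin{equation}\label{heavy}
\int_{\mathrm{heavy},\ z\in Z}\chi_x^2\le8e^{-T/2}\sum_yr_y^2\inp{\mathbf 1_Z\xi_x}{\xi_y}\inp{\xi_x}{\xi_y}.
\end{equation}
The vector $r_y\xi_y$ is the $y$-th column of $|P|$. So for $Z=V$ the sum equals $\|\,|P|\xi_x\|^2\le\kappa^2$, which proves the first bound.

For the second bound, put $q_z=\sum_y|P_{zy}|r_y/r_z$, so that $\sum_zr_z^2q_z=k\bar\kappa$. Take $Z=\{z:q_z\le e^{T/4}\}$. Since $\inp{\xi_x}{\xi_y}\le1$, the sum in \eqref{heavy} is at most
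\[
\sum_{z\in Z}\xi_x(z)r_zq_z\le e^{T/4}q_x.
\]
Thus windows with $z\in Z$ contribute at most $8k\bar\kappa e^{-T/4}$ to $\sum_xr_x^2\epsilon_x$. Under $\chi_x^2$, the coordinate $z$ has distribution $\xi_x^2$. The remaining windows therefore contribute at most
\[
\sum_x\sum_{z\notin Z}P_{xz}^2=\nu(V\setminus Z)\le k\bar\kappa e^{-T/4}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:separator}
If $\Delta(x,y)\Delta(x',y)>0$, then
\[
\|\sigma_{x,y}-\sigma_{x',y}\|^2+\|\sigma_{y,x}-\sigma_{y,x'}\|^2\lesssim\frac{\Delta(x,x')^2}{\Delta(x,y)\Delta(x',y)}.
\]
\end{lemma}

\begin{proof}
Let $M=\max\{\Delta(x,y),\Delta(x',y)\}$. Integration in $v$ gives $\|\hat\sigma_{x,y}\|^2=\frac1{12}\E\inp{g}{\theta_x-\theta_y}_+^3$, which is a constant multiple of $\Delta(x,y)^3$. For fixed $g$, the difference $|\hat\sigma_{x,y}-\hat\sigma_{x',y}|$ is at most $|\inp{g}{\theta_x-\theta_{x'}}|$. It vanishes outside a set of $v$ of length at most $|\inp{g}{\theta_x-\theta_y}|+|\inp{g}{\theta_{x'}-\theta_y}|$. By Cauchy--Schwarz,
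\[
\|\hat\sigma_{x,y}-\hat\sigma_{x',y}\|^2\lesssim\Delta(x,x')^2M.
\]
Now \eqref{normalize} bounds the first term by $O(\Delta(x,x')^2/M^2)$. The second term equals the first, by the substitution $(g,v)\mapsto(-g,-v)$.
\end{proof}

We next write down the joint density of Steps 1--3. Call the sequence of windows drawn for a seed its \emph{record}. Let $\alpha_x$ be the square root of the density of the record when the seed is $x$.

\begin{lemma}\label{lem:record}
In both modes, $\|\alpha_x-\alpha_{x'}\|^2\lesssim T\Delta(x,x')^2$. On light windows, the density of the last window of the record is at most $2\chi_x^2$.
\end{lemma}

\begin{proof}
In the partial mode $\alpha_x=\chi_x$. In the exact mode, Lemma \ref{lem:window}(iii) gives $\epsilon_x\le1/2$, and the last window has density $\chi_x^2/(1-\epsilon_x)$ on light windows. Let $a$ and $b$ be the integrals of $\chi_x\chi_{x'}$ over light and heavy windows, respectively. Then $b\le1/2$ by Cauchy--Schwarz. Summing over the length of the record gives $\inp{\alpha_x}{\alpha_{x'}}=a/(1-b)$. Hence
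\[
1-\inp{\alpha_x}{\alpha_{x'}}\le2(1-a-b)=\|\chi_x-\chi_{x'}\|^2,
\]
and Lemma \ref{lem:window}(i) applies.
\end{proof}

Add $\varnothing$ to the space of separators as an atom of mass one. On this space define the nonnegative unit vector
\[
\Gamma^\omega_{x,y}=\Big(\cos\big(\tfrac\pi2\beta_y(\omega)\big),\ \sin\big(\tfrac\pi2\beta_y(\omega)\big)\,\sigma_{x,y}\Big),
\]
whose first component is its value at $\varnothing$. If $\psi(Y)\ne0$, the directions $\theta_{y_i}$ are distinct. Given such a $Y$, the records $\mathbf w_i$ and the variables $\eta_{ij}$ have density $A_Y^2$, where
\[
A_Y=\prod_i\alpha_{y_i}(\mathbf w_i)\prod_{i<j}\Gamma^{\omega_i}_{y_i,y_j}(\eta_{ij}).
\]
Set $A_Y=0$ if $\psi(Y)=0$. By Bayes' rule, Step 4 computes
\begin{equation}\label{bayes}
h_i(x)=\frac{|\psi(Y^x)|\,A_{Y^x}}{\big(\sum_{z\in V}\psi(Y^z)^2A_{Y^z}^2\big)^{1/2}}\quad(x\in V),
\end{equation}
and $h_i=0$ outside $V$.

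\begin{lemma}\label{lem:disjoint}
If $i<j$ and $\omega_i$ is light, then $h_i$ and $h_j$ have disjoint supports.
\end{lemma}

\begin{proof}
Suppose that $h_i(x)>0$ and $h_j(x)>0$. Then every factor in the two corresponding numerators of \eqref{bayes} is positive. In particular $\chi_x(\omega_i)>0$, so $\beta_x(\omega_i)=1$.

If $\eta_{ij}=\varnothing$, the numerator of $h_j(x)$ contains the factor $\cos(\frac\pi2\beta_x(\omega_i))=0$. If $\eta_{ij}=(g,v)$, then $\sigma_{x,y_j}(g,v)>0$ and $\sigma_{y_i,x}(g,v)>0$. The first inequality forces $\inp g{\theta_x}>v$, and the second forces $\inp g{\theta_x}<v$. Both cases are impossible.
\end{proof}

The next lemma is the central estimate.

\begin{lemma}\label{lem:entry}
Let $Q=\sum_{i=1}^kh_ih_i^\top$ be produced by one pass through Steps 1--4. For an absolute constant $C$ and all $x,x'$,
\[
\E Q_{xx}=P_{xx},\qquad\E Q_{xx'}\ge P_{xx'}-CT\,(r_xr_{x'}-P_{xx'}).
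\]
\end{lemma}

\begin{proof}
We may assume $x,x'\in V$. Write $\Delta=\Delta(x,x')$ and $\pi_i(Y_{-i})=|\psi(Y^x)\psi(Y^{x'})|$. The squared denominator in \eqref{bayes} is the joint density of the variables on which we condition. Therefore
\begin{equation}\label{EQ}
\E Q_{xx'}=\sum_i\sum_{Y_{-i}}\pi_i(Y_{-i})\,\inp{A_{Y^x}}{A_{Y^{x'}}}.
\end{equation}
For $x=x'$ this equals $P_{xx}$ by \eqref{dpp}. In general, \eqref{dpp} and Cauchy--Schwarz give, for $j\ne i$,
\begin{equation}\label{pi}
\frac{P_{xx'}}k\le\sum_{Y_{-i}}\pi_i\le\frac{r_xr_{x'}}k,\qquad
\sum_{Y_{-i}:\,y_j=y}\pi_i\le\frac{r_xr_{x'}\,r_y^2\,m_y}{k(k-1)},
\end{equation}
where $m_y=\Delta(x,y)\Delta(x',y)\le4$. In particular, points $y$ with $m_y=0$ carry no weight, and we omit them below.

Fix $i$ and $Y_{-i}$ with $\pi_i>0$. In $\inp{A_{Y^x}}{A_{Y^{x'}}}$, integrate first over the variables $\eta$. A pair not containing $i$ contributes the factor $1$. A pair containing $i$ contributes the inner product of two nonnegative unit vectors. We use $1-\prod a_j\le\sum(1-a_j)$ for $a_j\in[0,1]$, together with $\inp{\alpha_x}{\alpha_{x'}}\le1$. This gives
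\[
2\big(1-\inp{A_{Y^x}}{A_{Y^{x'}}}\big)\le\|\alpha_x-\alpha_{x'}\|^2+\sum_{j>i}e_+(y_j)+\sum_{j<i}e_-(y_j),
\]
where
\[
e_+(y)=\int\alpha_x\alpha_{x'}\,\|\Gamma^\omega_{x,y}-\Gamma^\omega_{x',y}\|^2,\qquad
e_-(y)=\int\alpha_y^2\,\|\Gamma^\omega_{y,x}-\Gamma^\omega_{y,x'}\|^2.
\]
Each integral is over one record, and $\omega$ is its last window. There are $k(k-1)$ ordered pairs $(i,j)$, so \eqref{EQ} and \eqref{pi} yield
\begin{equation}\label{loss}
P_{xx'}-\E Q_{xx'}\le r_xr_{x'}\Big[\|\alpha_x-\alpha_{x'}\|^2+\sum_yr_y^2m_y\big(e_+(y)+e_-(y)\big)\Big].
\end{equation}

By Lemma \ref{lem:separator} and the definition of $\Gamma$,
\begin{align*}
\|\Gamma^\omega_{x,y}-\Gamma^\omega_{x',y}\|^2&\lesssim\beta_y(\omega)^2\,\Delta^2/m_y,\\
\|\Gamma^\omega_{y,x}-\Gamma^\omega_{y,x'}\|^2&\lesssim(\beta_x(\omega)-\beta_{x'}(\omega))^2+\beta_x(\omega)^2\,\Delta^2/m_y.
\end{align*}
Both right-hand sides vanish on heavy windows. The repulsion factor $m_y$ in \eqref{loss} cancels the singular factor $1/m_y$. Lemma \ref{lem:window}(ii) then gives
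\[
\sum_yr_y^2m_ye_+(y)\lesssim\Delta^2\int\alpha_x\alpha_{x'}\sum_yr_y^2\beta_y(\omega)^2\le5\Delta^2.
\]
Similarly, Lemma \ref{lem:record} and Lemma \ref{lem:window}(i),(ii) give
\[
\sum_yr_y^2m_ye_-(y)\lesssim\int_{\mathrm{light}}\Big(\sum_yr_y^2\chi_y^2\Big)\Big((\beta_x-\beta_{x'})^2+\Delta^2\beta_x^2\Big)\,d\omega\lesssim T\Delta^2.
\]
With Lemma \ref{lem:record}, the bracket in \eqref{loss} is thus $O(T\Delta^2)$. Finally, $r_xr_{x'}\Delta^2=2(r_xr_{x'}-P_{xx'})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The output is a cluster matrix by Lemma \ref{lem:disjoint}. Let $r=(r_x)\in\br^n$. The matrices $\E Q$, $P$ and $rr^\top$ have the same diagonal, and $L_{xx'}\le0$ for $x\ne x'$. So Lemma \ref{lem:entry} and $L\succeq0$ give
\[
\E\inp QL-\inp PL\le CT\sum_{x\ne x'}(-L_{xx'})(r_xr_{x'}-P_{xx'})=CT\big(\inp PL-r^\top Lr\big)\le CT\inp PL.
\]
This proves (a).

In the partial mode, Lemmas \ref{lem:dpp} and \ref{lem:window}(iii) show that one pass deletes $\sum_xr_x^2\epsilon_x\le\delta k/2$ columns in expectation. A pass is therefore accepted with probability at least $1/2$. Every column has nonnegative cost. Hence deletion does not increase the cost, and conditioning on acceptance at most doubles its expectation. This proves (b).

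It remains to check the running time. Step 1 is the sequential sampler of \citet{hough2006}. To draw from $\chi_x^2$, draw $z,z'$ from $\xi_x^2$, draw $g$ from $\mathcal N(2\sqrt T\theta_x,I)$, and draw $t/b_x$ from a fixed distribution. A record contains at most two windows on average. For a separator, the component of $g$ along $\theta_x-\theta_y$ and the relative position of $v$ in its interval have fixed distributions, and the other components of $g$ are standard normal. Finally, the numerator of \eqref{bayes} is a product of explicit factors.
\end{proof}

\subsection{Analysis of the Cheeger Inequalities}

\begin{proof}[Proof of Corollary \ref{cor:cheeger}]
Take an outcome of the exact mode whose cost is at most the mean, and apply Lemma \ref{lem:sweep} to each column. This gives the disjoint sets in (a). Suppose that $B_k$ has the largest volume, and add all unassigned points to it. The enlarged set has cut at most $\sum_{i<k}\cut(B_i)$, and hence conductance at most $\sum_{i<k}\phi(B_i)$. Cauchy--Schwarz now gives the bound for partitions.

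For (b), use the partial mode with $\delta/2$. At most $\delta k/2$ columns cost more than $2/(\delta k)$ times the total. Apply Lemma \ref{lem:sweep} to the others.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:worst}]
If $\lambda_k=0$, take $k$ connected components. Otherwise, let $T=4\log(4\kappa)$, and let $\mathcal F$ be the range of $D^{-1/2}U$. Throughout, $f\in\mathcal F$ and $\|f\|_D=1$, so that $\En(f)\le\lambda_k$.

\emph{Step 1: localization.} Put $\Phi_x=u_x/\sqrt{d_x}$ and $M=\max_x\|\Phi_x\|^2$. The eigenvalue equations give
\[
\sum_ys_{xy}\|\Phi_x-\Phi_y\|^2\le2\lambda_kd_x\|\Phi_x\|^2-\sum_ys_{xy}\big(\|\Phi_x\|^2-\|\Phi_y\|^2\big).
\]
Let $G=\sum_{x,y}s_{xy}f(x)^2\|\Phi_x-\Phi_y\|^2$. Multiplying by $f(x)^2$, summing, and applying Cauchy--Schwarz gives
\[
G\le2\lambda_kM+\frac12\sum_{x,y}s_{xy}\,|f(x)^2-f(y)^2|\,\big|\|\Phi_x\|^2-\|\Phi_y\|^2\big|
\le2\lambda_kM+2\sqrt{2\lambda_kMG}.
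\]
So $G\lesssim\lambda_kM$, and \eqref{normalize} gives $\sum_{x,y}s_{xy}f(x)^2\Delta(x,y)^2\lesssim R\lambda_k$.

Put $f_\omega(x)=f(x)\chi_x(\omega)$. By Lemma \ref{lem:window}(i), $\int\|f_\omega\|_D^2\,d\omega=1$ and $\int\En(f_\omega)\,d\omega\lesssim TR\lambda_k$. Let $A_{\omega,a}=\{f_\omega^2>a\}$. By Lemma \ref{lem:sweep} and Cauchy--Schwarz, we can fix $\tau\asymp\sqrt{TR\lambda_k}$ such that, for every $f$,
\begin{equation}\label{tau}
\iint\cut(A_{\omega,a})\,da\,d\omega<\tau/5.
\end{equation}

\emph{Step 2: covering.} Call $B$ \emph{stable} if it minimizes $\cut-\tau\vol$ among its subsets. Comparing $B$ with $B\setminus A$ gives
\begin{align}
\cut(A\setminus B)&\le\cut(A)+\tau\vol(A\cap B)&&\text{for all }A,\label{stable1}\\
\cut(A)&\le\tau\vol(A)+2s(A,B\setminus A)&&\text{for }A\subseteq B.\label{stable2}
\end{align}
For \eqref{stable1} we also used $\cut(A\setminus B)+\cut(B\setminus A)\le\cut(A)+\cut(B)$.

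Choose a maximal family $\mathcal B$ of disjoint nonempty stable sets with $\nu(B)\le5$, and let $K$ be its union. We claim that $\|\mathbf 1_Kf\|_D^2>1/5$ for every $f$. Suppose not. Applying \eqref{stable1} to each $B\in\mathcal B$ in turn gives $\cut(A\setminus K)\le\cut(A)+\tau\vol(A\cap K)$. By \eqref{tau} and $\epsilon_x\le1/2$,
\[
\iint_{\omega\ \mathrm{light}}\cut(A_{\omega,a}\setminus K)<\frac{2\tau}5,\qquad
\iint_{\omega\ \mathrm{light}}\vol(A_{\omega,a}\setminus K)=\sum_{x\notin K}d_xf(x)^2(1-\epsilon_x)\ge\frac25.
\]
So $\cut-\tau\vol$ is negative on some $A_{\omega,a}\setminus K$ with $\omega$ light. A minimizer among the subsets of this set is nonempty and stable, and has $\nu$-mass at most $5$. This contradicts maximality.

\emph{Step 3: counting.} Make each $B\in\mathcal B$ a graph by keeping its internal edges and turning outgoing weights into loops. Let $n_B$ be the number of its Laplacian eigenvalues that are at most $10\lambda_k$. Call $B$ \emph{large} if $n_B\ge50$, and \emph{small} otherwise. Let $W\subseteq\mathcal F$ consist of the functions whose restriction to each small $B$ is $D$-orthogonal to the first $n_B$ eigenfunctions of $B$. Then
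\[
\dim W\ge k-\sum_{B\text{ small}}n_B.
\]
The internal energies of a unit $f\in W$ sum to at most $\lambda_k$. So $f$ has squared norm at most $1/10$ on the small sets, and by Step 2 at least $1/10$ on the large sets. A $D$-orthonormal basis $(f_j)$ of $W$ satisfies $\sum_jd_xf_j(x)^2\le r_x^2$. Summing over this basis gives $\dim W/10\le5\,\#\{B\text{ large}\}$. Therefore $\sum_B\min\{n_B,50\}\ge k$.

By Lemma \ref{lem:lgt}, each $B$ contains $\min\{n_B,50\}$ disjoint nonempty sets $A$ with $s(A,B\setminus A)\lesssim\sqrt{\lambda_k}\,\vol(A)$. By \eqref{stable2}, each has $\phi(A)\le\tau+O(\sqrt{\lambda_k})$. This proves the bound.

In the vertex-transitive case, $P$ is invariant under all automorphisms. So $R=1$, and all row sums of $|P|$ equal $\|P\|_1/n=\kappa$.
\end{proof}

\subsection{Analysis of the Examples}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
On $\{\pm1\}^p$ take $S=\rho^N$, where $(1-\rho)/(1+\rho)=1/\log m$. This matrix is nonnegative with unit row sums. The Laplacian eigenvalue in degree one is $1-\rho\le2/\log m$. By \eqref{smallset},
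\begin{equation}\label{third}
f^\top Lf\ge(1-e^{-1/2})\|f\|^2\ge\|f\|^2/3\quad\text{if}\quad|\operatorname{supp}f|\le2^p/\sqrt m.
\end{equation}
For $p=m-1$, the projection $P_0$ onto degrees zero and one has rank $m$, constant diagonal, and $\kappa(P_0)\le\sqrt m$.

(a) Take $k/m$ disjoint copies of the cube with $p=m-1$. The SC projection is the direct sum of the copies of $P_0$. At most $k/\sqrt m\le k/8$ columns of a cluster matrix have support larger than $2^p/\sqrt m$. By \eqref{third}, each of the others costs at least $1/3$, and there are at least $3k/8$ of them.

(b) Take one cube with $p=m-1$, and $k-m$ further components of size $2^p/m$, each with a constant affinity matrix. Let $P$ be the sum of $P_0$ and the projections onto the constants of the further components. Then $\bar\kappa\le(m^{3/2}+k-m)/k\le2$ and $0<\inp PL\le2m/\log m$.

Let $H$ have at least $(1-\delta)k=k-m/2$ columns, and let $a$ be the trace of $HH^\top$ on the cube. On the further components, $L$ is a projection with a kernel of dimension $k-m$. So the cost is at least $m/2-a$. At most $\sqrt m$ columns have more than $2^p/\sqrt m$ support points in the cube, so by \eqref{third} the cost is also at least $(a-\sqrt m)/3$. One of these two bounds is at least $m/24$.

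(c) Take one cube with $p=k^2$, and let $X$ be $k/p$ times the projection onto degree one. Then $\kappa(X)\le\|X\|_F=1$ and $\inp XL=k(1-\rho)$. All but $\sqrt k\le k/8$ columns of a cluster matrix satisfy \eqref{third}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:planted}]
After multiplication by $p$, the objective at a matrix $X$ is $\inp X{L_0}+\bar\lambda\|X\|_1/n$. Let $\Pi$ be the rank-$p$ projection onto the label-independent functions of degree one. The matrix $L_0$ equals $0$ on the constants, $1$ on the range of $\Pi$, and $3/2$ on the part of the range of $P^*$ orthogonal to the constants. Its other eigenvalues are at least $2$.

(a) Let $P=UU^\top$, $a=\inp P\Pi$, $b=\inp P{I-\Pi-P^*}$ and $K=\|P\|_1/n$. Then $\inp P{L_0}\ge\frac32(k-1)-\frac a2+\frac b2$. Since $\|P^*\|_1=n$, the hypothesis gives
\begin{equation}\label{compare}
b/2+\bar\lambda K\le\bar\lambda+a/2.
\end{equation}
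Put $M=\Pi P\Pi$. It has rank at most $k$ and trace $a$, so $a\le\sqrt k\|M\|_F$. Its entries are given by a bilinear form in the two feature vectors. By Lemma \ref{lem:hyper}, $\sum_{x,y}M_{xy}^4\le81\|M\|_F^4/n^2$. For $t>0$, the entries exceeding $t\|M\|_F/n$ in absolute value therefore form a matrix of Frobenius norm at most $9\|M\|_F/t$. Splitting at this level gives
\[
\|M\|_F^2=\inp PM\le\big(tK+9\sqrt k/t\big)\|M\|_F.
\]
Optimizing over $t$ yields $a\le6k^{3/4}\sqrt K=6\bar\lambda\sqrt K$. Now \eqref{compare} gives $K\le1+3\sqrt K$, so $\sqrt K\le4$. Hence $a\le24\bar\lambda$ and $b\le26\bar\lambda$, and $\inp P{P^*}=k-a-b\ge k-50k^{3/4}$.

For a suitable orthogonal matrix $\Omega$, we have $\|U-U^*\Omega\|_F^2\le\|P-P^*\|_F^2\le100k^{3/4}$. So the matrix of assigned $k$-means centers is within squared distance $400k^{3/4}$ of $U^*\Omega$. The distinct rows of $U^*\Omega$ are at distance $\sqrt{2k/n}$ from each other. Call a point \emph{good} if its center is at less than half this distance from its row of $U^*\Omega$. All but $O(nk^{-1/4})$ points are good, and good points with different labels have different centers. Only $O(k^{3/4})$ labels have no good point. Since there are $k$ centers, only $O(k^{3/4})$ labels have good points at more than one center. This proves the bound on mislabeled points.

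(b) First let $\bar\lambda\le\sqrt p/3$. Restrict \eqref{convex} to matrices $X=(J_k/k)\otimes X_0$, for which the objective is $\inp{X_0}N+\bar\lambda2^{-p}\|X_0\|_1$. By the minimax theorem, the restricted optimal value $v_0$ is the sum of the $k$ smallest eigenvalues of $N+Z$, for some symmetric $Z$ with entries bounded by $\bar\lambda2^{-p}$ in absolute value.

Since $\|Z\|_F\le\bar\lambda$, the compression of $Z$ to degree one has at most $4\bar\lambda^2\le p-k$ eigenvalues that are at least $1/2$. Thus $N+Z$ has at least $k$ eigenvalues strictly below $3/2$.

For every feasible $X$, the objective is at least $\inp X{L_0+(J_k/k)\otimes Z}$. The second matrix in this inner product acts as $N+Z$ on label-independent vectors, and is at least $3/2$ on their orthogonal complement. So the objective is at least $v_0$, and equality requires $X$ to vanish on that complement. Since $v_0$ is attained, every solution has a label-independent range. It follows that $\inp X{P^*}\le\inp{(J_k/k)\otimes I}{P^*}=1$.

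Now let $\bar\lambda>\sqrt p/3$. The matrix $X'=(k/p)\Pi$ is feasible, with $\inp{X'}{L_0}=k$ and $\|X'\|_1/n\le\|X'\|_F=k/\sqrt p$. Every solution therefore has $\|X\|_1/n\le k/\bar\lambda+k/\sqrt p\le4k/\sqrt p$. The entries of $P^*$ lie in $[0,k/n]$, so $\inp X{P^*}\le4k^2/\sqrt p\le1$.

(c) Let the supports occupy fractions $a_1,\ldots,a_k$ of the cube, so that $\sum_ia_i\le1$. Apply the second bound in \eqref{smallset} within each label. By convexity, the cost is at least $\frac1{2p}\sum_i\log(1/a_i)\ge\frac{k\log k}{2p}$.
\end{proof}

\end{document}
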